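# How Few States Are Enough? Order-Optimal Worst-Case Sensing Bounds for Randomized Sparse Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study static feedback that reads each state coordinate of a linear system independently at random. Hadach, El Hammouti, Bergou and Saoud gave sufficient sampling probabilities for Asymptotic Mean-Square Stability (AMSS) and left their tightness open. We work with their class of plants: there are $m$ inputs, $\|A\|\le\sigma$ with $\sigma>1$, and the part of $A$ orthogonal to the inputs has norm at most $a\in(0,1)$. The state dimension is arbitrary. We prove that (1) the worst-case critical probability under uniform sampling is exactly $1-\sigma^{-2}$, and (2) when the probabilities may differ across coordinates, the worst-case expected number of sensors is $\Theta(m\log\sigma)$, with constants depending only on $a$. The earlier condition can require order $m\sigma^2$ sensors. For fixed $a$, our count is asymptotic to $2m\log\sigma$ as $\sigma\to1$. As $\sigma\to\infty$, it is asymptotic to $\log\sigma/\log(1/a)$ for one input, and we determine it within a factor of two for several inputs. We also give an exact feasibility criterion for all plants, and a sensor bound for every stabilizable plant in terms of the size and decay rate of a stabilizing feedback.

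## 1 Introduction

State feedback stabilizes a system by acting on measurements of its state. In a large system, collecting all of these measurements at every step is expensive, so it is natural to ask how many are needed.

Hadach et al. (2025) considered a static controller that reads coordinate $i$ with probability $p_i$. They assume that $B$ has full column rank and that $\|(I-BB^+)A\|<1$. They then obtain from a linear matrix inequality a gain $K$ with $\|A+BK\|<1$, and prove AMSS whenever
$$p_i>\frac{s_i}{s_i+1-\|A+BK\|^2},\qquad s_i=\|BKe_i\|_2^2,\qquad i=1,\dots,n. \tag{1}$$
Their Theorem 1 is the case of equal probabilities, and their Theorem 2 is the general case. They list the conservativeness of these thresholds as future work.

This paper determines the worst-case sensing requirement under the same assumptions and for the same controllers. Our contributions are the following.

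- **Exact criterion and sharp uniform probability.** We give a necessary and sufficient condition for a stabilizing gain to exist at prescribed probabilities. Under the assumptions above, with $\|A\|>1$, it yields a closed-form gain for every $p>1-\|A\|^{-2}$. This threshold is optimal in the worst case, whereas (1) can approach $1$ at fixed $\|A\|$.
- **Logarithmically many sensors.** If $\|A\|\le\sigma$ and $\|(I-BB^+)A\|\le a<1$, then $O_a(m\log\sigma)$ sensors suffice on average. On some plants of this class, (1) requires at least $m(\sigma^2-4)/5$ for every choice of gain.
- **Matching lower bounds.** In the worst case over this class, every choice of gain and probabilities uses $\Omega_a(m\log\sigma)$ sensors. We find the leading constant as $\sigma\to1$ for all $m$, and as $\sigma\to\infty$ for $m=1$.

All proofs are in Appendix A.

## 2 Related work

**Control over random channels.** Lower bounds in terms of unstable eigenvalues go back to Elia (2005) and Braslavsky et al. (2007). Xiao et al. (2012) treat parallel fading channels, and Garone et al. (2012) treat multiple erasure channels with a dynamic estimator. In those works the cost of stabilization is a capacity, a signal-to-noise ratio or an arrival rate. Here an exact reading of a coordinate costs only one unit, and the controller has no memory. Our lower bounds combine an inequality of that classical type with new limits on what a few exact readings can achieve.

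**Sparse feedback gains.** Sparse gains are commonly sought by convex relaxation (Guo et al. 2022), or by truncation and a small-gain argument (Motee and Sun 2014). Once the sensors are fixed, the task is static output feedback, whose complexity is studied by Ahmadi et al. (2026). We also use a small-gain argument, and we obtain an a priori sensor count that does not depend on the state dimension.

**Spectral selection and scheduling.** Siami et al. (2021) use the barrier method of Batson et al. (2012) to build time-varying schedules that approximate Gramians. See Ballotta et al. (2026) for a survey. We use Ravichandran's (2016) principal-submatrix version of this method to build a time-invariant stabilizing gain.

## 3 Preliminaries

### Mathematical Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the spectral norm, Frobenius norm and spectral radius. The diagonal part of $X$ is $\mathrm{Diag}(X)$, the all-ones vector is $\mathbf 1$, and $\log^+=\max(\log,0)$. Inequalities between symmetric matrices refer to the semidefinite order.

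Plants are real. Since redundant inputs can be deleted, $B\in\mathbb R^{n\times m}$ always has rank $m$, and $B^+=(B^\top B)^{-1}B^\top$. The columns of $U$ form an orthonormal basis of $(\operatorname{im}B)^\perp$, so $\|U^\top A\|=\|(I-BB^+)A\|$. When $m=n$, terms containing $U$ are zero and conditions on them are void.

The Mahler measure of a polynomial $Q$ is $\mathcal M(Q)=\exp\frac1{2\pi}\int_0^{2\pi}\log|Q(e^{i\theta})|\,d\theta$. It is at least the modulus of the leading coefficient. For a matrix $A$, Jensen's formula gives
$$\mathcal M(A):=\mathcal M\big(\det(I-wA)\big)=\prod_j\max(1,|\lambda_j(A)|).$$

### Randomized Sparsification Strategies

The closed loop is
$$x(k+1)=(A+BK\mathcal C(k))\,x(k),\qquad \mathcal C(k)=\mathrm{Diag}\Big(\frac{c_1(k)}{p_1},\dots,\frac{c_n(k)}{p_n}\Big), \tag{2}$$
where the $c_i(k)$ are independent Bernoulli variables with parameters $p_i\in(0,1]$. The strategy is *uniform* if all $p_i$ equal some $p$, and *adaptive* if they are unrestricted. The system is AMSS if $\mathbb E\|x(k)\|_2^2\to0$ for every $x(0)$.

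### Stability of the Second Moment

Put $L=BK$, $D=A+L$ and $V=\mathrm{Diag}\big((1-p_i)/p_i\big)$. The second moment of (2) evolves by the map
$$\mathcal L(X)=DXD^\top+LV\,\mathrm{Diag}(X)L^\top .$$
We use the standard fact that (2) is AMSS if and only if $\mathcal L(X)<X$ for some $X>0$ (Boyd et al. 1994, Chapter 9). This condition is open in $p$, so in lower bounds we may assume that all $p_i<1$. The next lemma is a form of the mean-square small-gain theorem (Lu and Skelton 2002).

**Lemma 1.** *Suppose $\rho(D)<1$, and let $G=\sum_{k\ge0}D^kLL^\top(D^k)^\top$. If $p_i>G_{ii}/(1+G_{ii})$ for all $i$, then (2) is AMSS.*

## 4 Problem Formulation

**Definition 1.** Call $(p_1,\dots,p_n)$ *feasible* if some gain makes (2) AMSS. Let $p_{\rm opt}(A,B)$ be the infimum of the feasible uniform probabilities. Let $ES_{\rm opt}(A,B)$ be the infimum of the expected sparsity $\sum_ip_i$ over all feasible vectors. Thus every sensor has unit cost.

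**Definition 2.** For $m\ge1$, $\sigma>1$ and $0<a<1$, let $\mathcal P(m,\sigma,a)$ be the set of pairs $(A,B)$ with $m$ inputs, any state dimension, $\|A\|\le\sigma$ and $\|U^\top A\|\le a$. Set
$$\mathcal E(m,\sigma,a)=\sup_{(A,B)\in\mathcal P(m,\sigma,a)}ES_{\rm opt}(A,B).$$

The union of these classes is exactly the set of plants satisfying Assumptions 1 and 2 of Hadach et al.

> **Problem 1.** Characterize the feasible probabilities, and determine the worst-case values of $p_{\rm opt}$ and $ES_{\rm opt}$ over $\mathcal P(m,\sigma,a)$.

## 5 Main Results

We first remove the gain from the stability condition, using the elimination technique of Gahinet and Apkarian (1994).

**Proposition 1.** *Let $(A,B)$ and $p\in(0,1]^n$ be arbitrary. For $X>0$, put*
$$W=X+V\,\mathrm{Diag}(X),\qquad E=X-XW^{-1}X,\qquad H=X-AEA^\top .$$
*Then $p$ is feasible if and only if some $X>0$ satisfies*
$$H>0\qquad\text{and}\qquad U^\top(X-AXA^\top)U>0. \tag{3}$$
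*In that case, the gain $K=-(B^\top H^{-1}B)^{-1}B^\top H^{-1}AXW^{-1}$ satisfies $\mathcal L(X)<X$.*

Since it is exact, this criterion covers every case certified by (1). We do not claim that (3) can be solved efficiently in general. However, the single choice $X=I$ gives the following.

**Theorem 1.** *Suppose $\|U^\top A\|\le a<1$ and $\sigma>\max(1,\|A\|)$. Put $d=\sigma^2-1$, $H=I-\sigma^{-2}AA^\top$, and*
$$K=-(1-\sigma^{-2})(B^\top H^{-1}B)^{-1}B^\top H^{-1}A .$$
*Then $\|D\|<1$, and the matrix $G$ of Lemma 1 satisfies*
$$G<dI,\qquad \operatorname{tr}G\le md\Big(1+\frac{d}{(1-a^2)(\sigma^2-a^2)}\Big).$$
*The system (2) is AMSS whenever $p_i>G_{ii}/(1+G_{ii})$ for all $i$. In particular, it is AMSS for every uniform $p\ge1-\sigma^{-2}$.*

**Remark 1.** Take $A=\mathrm{Diag}(\sigma,a)$ and $B=e_1$. Every gain with $\|D\|<1$ has $\|D\|\ge a$ and $s_1>(\sigma-1)^2$. Hence the threshold (1) tends to $1$ as $a\to1$, while Theorem 1 shows that every $p>1-\sigma^{-2}$ is feasible. On other plants, (1) may be smaller than $1-\|A\|^{-2}$, and one can use the better of the two designs.

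### Adaptive sparsification

The trace bound in Theorem 1 is quadratic in $\sigma$ for large $\sigma$. Unequal probabilities reduce this to a logarithm. The next result applies to every stabilizable pair.

**Theorem 2.** *Let $K_0$ satisfy $\|(A+BK_0)^k\|\le\kappa a^k$ for all $k\ge0$, where $0<a<1$. Let $\ell_1,\dots,\ell_r$, with $r\le m$, be the nonzero singular values of $BK_0$, and put*
$$k_j=\left\lceil\frac{\log^+\!\big(\kappa\ell_j/(1-a)\big)}{\log(1/a)}\right\rceil .$$
*Then there is a gain $K$ with $\rho(A+BK)<1$ and at most $\sum_{j=1}^r(k_j+3)$ nonzero columns. Consequently,*
$$ES_{\rm opt}(A,B)\le\sum_{j=1}^r(k_j+3).$$

The strategy takes $p_i=1$ on the nonzero columns and arbitrarily small $p_i$ elsewhere. Algorithm 1 constructs the gain when $r\ge1$. When $r=0$, take $K=0$.

**Algorithm 1: Compute a sparse gain from $K_0$.**

1. Set $D_0=A+BK_0$. Write the singular value decomposition as $BK_0=\sum_j\ell_ju_jv_j^\top=JF$, where $J$ has columns $\ell_ju_j$ and $F$ has rows $v_j^\top$.
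2. Let $\vartheta=8r/(8r+1)$. Set $\omega_{jk}=(1-\vartheta)/k_j$ for $0\le k<k_j$, and $\omega_{jk}=\vartheta(1-a)a^{k-k_j}$ for $k\ge k_j$. Form
$$\Gamma=\frac{I}{8n}+\sum_{j=1}^r\sum_{k\ge0}\frac{\ell_j^2}{\omega_{jk}}(D_0^ku_j)(D_0^ku_j)^\top,\qquad Y=\Gamma^{-1}.$$
3. Apply the greedy deletion of Lemma 2 (Appendix A) to $Y-F^\top F$ with $\tau=2$. Let $T$ be the set of remaining indices.
4. Set $R=F_{:,T}(Y_{T,T})^{-1}Y_{T,:}$, or $R=0$ if $T$ is empty. Return $K=B^+J(F-R)$.

### Optimality

The next proposition reduces lower bounds for random strategies to lower bounds for gains with few nonzero columns.

**Proposition 2.** *Let $0\le s<n$ be an integer and let $\mu>0$. Suppose that $\mathcal M(A+BK')\ge\mu^m$ for every $K'$ with at most $s$ nonzero columns. Then every feasible vector, ordered so that $1>p_1\ge\dots\ge p_n$, satisfies*
$$\sum_{i>s}\frac{p_i}{1-p_i}\ge m(\mu^2-1). \tag{4}$$
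*Moreover, $ES_{\rm opt}(A,B)\ge\min\{s,\ m(\mu^2-1)\}$.*

We can now state the main theorem.

**Theorem 3.** *Let $m\ge1$, $\sigma>1$ and $0<a<1$, and put $h=\log\sigma/\log(1/a)$.*

1. *The supremum of $p_{\rm opt}$ over $\mathcal P(m,\sigma,a)$ equals $1-\sigma^{-2}$.*
2. *We have*
$$m(1-\sigma^{-2})\le\mathcal E(m,\sigma,a)\le m(\sigma^2-1)\Big(1+\frac{\sigma^2-1}{(1-a^2)(\sigma^2-a^2)}\Big).$$
3. *For every integer $k\ge0$,*
$$m\min\{k,\ (\sigma-a)^2a^{4k}-1\}\le\mathcal E(m,\sigma,a)\le m\Big(h+4+\frac{\log\frac1{1-a}}{\log\frac1a}\Big).$$
4. *For fixed $a$, $\ \lim_{\sigma\to\infty}\mathcal E(1,\sigma,a)/h=1$.*

*In particular, there are positive constants $c_a,C_a$, depending only on $a$, such that*
$$c_a\,m\log\sigma\le\mathcal E(m,\sigma,a)\le C_a\,m\log\sigma\qquad\text{for all }m\ge1,\ \sigma>1 .$$
*For fixed $a$ and uniformly in $m$, we have $\mathcal E\sim2m\log\sigma$ as $\sigma\to1$, and $\frac12-o(1)\le\mathcal E/(mh)\le1+o(1)$ as $\sigma\to\infty$.*

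**Remark 2.** Condition (1) cannot give logarithmic growth. Let $N\ge\sigma^2>4$, $B=I_m\otimes\mathbf 1_N/\sqrt N$ and $A=\sigma BB^\top$. This plant belongs to $\mathcal P(m,\sigma,a)$ for every $a$, and each column of $A$ has norm $\sigma/\sqrt N$.

If $\|D\|<1$, then $\|D\|_F^2<m$, because $D$ has rank at most $m$. So at most $4mN/\sigma^2$ columns of $D$ have norm above $\sigma/(2\sqrt N)$. Every other index has $s_i\ge\sigma^2/(4N)$, and there (1) forces $p_i>\sigma^2/(5N)$. Hence (1) requires $\sum_ip_i\ge m(\sigma^2-4)/5$.

On the same plant, (4) with $s=0$ and $\mu=\sigma$ shows that every feasible uniform strategy has $np\ge m(\sigma^2-1)/2$. Unequal probabilities are therefore necessary for the logarithmic bound.

**Remark 3.** Theorem 3 shows where randomization helps in the worst case. For $\sigma$ near $1$, about $2m\log\sigma$ sensors suffice on average, while a fixed set needs $m$ sensors when $A=\sigma I_m$. For large $\sigma$, a well-chosen fixed set is asymptotically optimal for one input, and optimal within a factor of two for several.

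## 6 Numerical Results

The values below are evaluations of our bounds and involve no simulation. The first two plants are examples from Hadach et al.

**Grid-forming converter.** Here $\|A\|^2=4.010968$ and $\|U^\top A\|<0.1$. Theorem 1 gives AMSS for $p\ge0.751$, compared with the reported $0.79$.

**Interconnected systems.** Here $\|A\|\le2.068$ and $\|U^\top A\|<0.79$. Theorem 1 gives AMSS for $p\ge0.767$, compared with the reported $0.81$. The same bound holds for any number of subsystems.

**Strongly unstable plants.** By Theorem 2 with $K_0=-B^+A$, every plant in $\mathcal P(1,1000,1/2)$ can be stabilized with $14$ sensors. On the plant of Remark 2 in this class, (1) requires more than $199{,}999$.

## 7 Conclusion

For plants whose unactuated part is a strict contraction, we found the exact worst-case uniform probability. For fixed $a$, we also found the order of the worst-case expected sparsity. A factor of two remains open in the leading constant for $m\ge2$ and large $\sigma$. Our constants are not claimed to be sharp as $a\to1$. Finally, Theorem 2 does not bound the norm of the sparse gain, which would matter under measurement noise.

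## Appendix A

### Proof of Lemma 1

The hypothesis says that $V_{ii}G_{ii}<1$ for all $i$. Let $X=G+\varepsilon\sum_{k\ge0}D^k(D^k)^\top$, with $\varepsilon>0$ small enough that $V\,\mathrm{Diag}(X)\le I$. Then $\mathcal L(X)\le DXD^\top+LL^\top=X-\varepsilon I$. ∎

### Proof of Proposition 1

Completing the square gives
$$\mathcal L(X)=AEA^\top+(L+AXW^{-1})\,W\,(L+AXW^{-1})^\top . \tag{5}$$
If $\mathcal L(X)<X$, then (5) gives $H>0$. Since $U^\top L=0$, we also have $U^\top\mathcal L(X)U=U^\top AXA^\top U$, which gives the second condition in (3).

Conversely, assume (3) and let $\Theta=HU(U^\top HU)^{-1}U^\top$. This is the projection onto $\operatorname{im}HU$ along $\operatorname{im}B$, so $I-\Theta=B(B^\top H^{-1}B)^{-1}B^\top H^{-1}$. The stated gain therefore has $L=(\Theta-I)AXW^{-1}$, and (5) yields
$$X-\mathcal L(X)=(H-\Theta H\Theta^\top)+\Theta(X-AXA^\top)\Theta^\top .$$
The first term equals $H-HU(U^\top HU)^{-1}U^\top H$. It is positive semidefinite with kernel $\operatorname{im}U$. The second term is positive semidefinite because $\Theta=\Theta UU^\top$, and it is positive definite on $\operatorname{im}U$ because $\Theta^\top U=U$. Hence the sum is positive definite. ∎

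### Proof of Theorem 1

Apply Proposition 1 with $X=I$ and all $p_i=1-\sigma^{-2}$. Then $V=I/d$, $W^{-1}=(1-\sigma^{-2})I$ and $E=\sigma^{-2}I$. Both conditions in (3) hold, and the resulting gain is the one stated. Thus
$$DD^\top+LL^\top/d<I .$$
It follows that $\|D\|<1$ and
$$dI-G=\sum_{k\ge0}D^k\big(dI-dDD^\top-LL^\top\big)(D^k)^\top>0 .$$
The stability claims now follow from Lemma 1.

For the trace bound, note that $D$ differs from $UU^\top A$ by a matrix of rank at most $m$. So at most $m$ singular values of $D$ exceed $a$, and $D^\top D\le a^2I+(1-a^2)\Pi$ for an orthogonal projector $\Pi$ of rank $m$. Consequently,
$$\operatorname{tr}G=\|L\|_F^2+\operatorname{tr}(D^\top DG)\le m\|L\|^2+a^2\operatorname{tr}G+(1-a^2)md. \tag{6}$$

Since $H^2\le H$ and $U^\top HU\ge(1-a^2/\sigma^2)I$, we have
$$\Theta^\top\Theta\le U(U^\top HU)^{-1}U^\top\le\frac{\sigma^2}{\sigma^2-a^2}\,I .$$
If $m<n$, then $\Theta=\begin{pmatrix}0&Z\\0&I\end{pmatrix}$ in an orthonormal basis adapted to $\operatorname{im}B$, so $\|I-\Theta\|^2=1+\|Z\|^2=\|\Theta\|^2$. If $m=n$, then $\|I-\Theta\|=1$. In both cases, $L=(d/\sigma^2)(\Theta-I)A$ satisfies $\|L\|^2\le d^2/(\sigma^2-a^2)$. Substituting this in (6) completes the proof. ∎

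### Proof of Theorem 2

The following lemma is a consequence of Proposition 3.4 of Ravichandran (2016). We include a proof.

**Lemma 2.** *Let $W$ be a symmetric $n\times n$ matrix, and let $\tau>0$ satisfy $W+\tau I>0$. One can delete at most $\tau\operatorname{tr}(W+\tau I)^{-1}$ indices so that the remaining principal submatrix is positive definite or empty.*

*Proof.* Put $\phi=\operatorname{tr}(W+\tau I)^{-1}$ and $\delta=1/\phi$. Consider any $Z>0$ of size at least two with $\operatorname{tr}Z^{-1}\le\phi$. Then $Z>\delta I$, so $\Xi=(Z-\delta I)^{-1}>0$.

Deleting index $i$ from $Z-\delta I$ leaves a matrix whose inverse has trace $\operatorname{tr}\Xi-(\Xi^2)_{ii}/\Xi_{ii}$. Choose $i$ maximizing the subtracted ratio. This ratio is then at least $\operatorname{tr}\Xi^2/\operatorname{tr}\Xi$.

Let $t_j=\operatorname{tr}(Z^{-1}\Xi^j)$. The identity $\Xi=Z^{-1}+\delta Z^{-1}\Xi$ gives $\operatorname{tr}\Xi=t_0+\delta t_1$ and $\operatorname{tr}\Xi^2=t_1+\delta t_2$. By Cauchy–Schwarz, $t_0t_2\ge t_1^2$, so
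$$\frac{\operatorname{tr}\Xi^2}{\operatorname{tr}\Xi}\ge\frac{t_1}{t_0}\ge\delta t_1 .$$
The inverse of the new matrix therefore has trace at most $t_0\le\phi$.

Let $k=\lfloor\tau\phi\rfloor$. If $k\ge n$, delete every index. Otherwise, perform the step above $k$ times, starting from $W+\tau I$. The remaining submatrix $W'$ satisfies $W'+(\tau-k\delta)I\ge\delta I$. Since $(k+1)\delta>\tau$, we get $W'>0$. ∎

We now analyze Algorithm 1. The series defining $\Gamma$ converges, and $\sum_k\omega_{jk}\le1$ for each $j$.

*Number of deleted indices.* Let $W=Y-F^\top F$ and $M=(Y+2I)^{-1}$. Then $W+2I>0$, $M\le I/2$ and $M\le\Gamma$. By the Woodbury identity,
$$(W+2I)^{-1}=M+MF^\top(I-FMF^\top)^{-1}FM .$$
The last term has rank at most $r$ and norm at most $1/2$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{D_0^ku_j:j\le r,\ k<k_j\}$. Using $2M\le I$ on this span and $M\le\Gamma$ on its complement, we obtain
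$$2\operatorname{tr}(W+2I)^{-1}\le r+\sum_jk_j+2\operatorname{tr}(\Pi\Gamma).$$
The choice of $k_j$ gives
$$\operatorname{tr}(\Pi\Gamma)\le\frac18+\sum_j\frac{\kappa^2\ell_j^2a^{2k_j}}{\vartheta(1-a)^2}\le\frac18+\frac r\vartheta=r+\frac14 .$$
The number of deleted indices is an integer, so by Lemma 2 it is at most $\sum_jk_j+3r$. Since $R_{:,T}=F_{:,T}$, only the deleted indices can give nonzero columns of $K$.

*Stability.* By Schur complements, $W_{T,T}>0$ implies
$$R\Gamma R^\top=F_{:,T}(Y_{T,T})^{-1}F_{:,T}^\top<I .$$
For $|w|\le1$ and complex vectors $\xi,y$, Cauchy–Schwarz with the weights $\omega_{jk}$ gives
$$|y^*(I-wD_0)^{-1}J\xi|^2\le\Big(\sum_{j,k}|\xi_j|\,\ell_j\,|y^*D_0^ku_j|\Big)^2\le\|\xi\|_2^2\;y^*\Gamma y .$$
Taking $y=R^\top z$ with $\|z\|_2=1$ shows that $\|R(I-wD_0)^{-1}J\|<1$. Since $A+BK=D_0-JR$,
$$\det\big(I-w(A+BK)\big)=\det(I-wD_0)\,\det\big(I+wR(I-wD_0)^{-1}J\big)\ne0$$
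for $|w|\le1$. Hence $\rho(A+BK)<1$.

Finally, if $p_i=1$ on the nonzero columns of $K$, then $K\mathcal C(k)=K$ whatever the other probabilities are. This gives the bound on $ES_{\rm opt}$. ∎

### Proof of Proposition 2

Choose $K$ and $X>0$ with $\mathcal L(X)<X$, and write $q_i=p_i/(1-p_i)$. Let $K'$ agree with $K$ on the first $s$ columns and vanish elsewhere. Let $\Delta$ be diagonal, with entries $0$ for $i\le s$ and $q_i/X_{ii}$ for $i>s$. The matrix
$$Z=X^{-1/2}\begin{pmatrix}DX^{1/2}&L\,(V\,\mathrm{Diag}(X))^{1/2}\end{pmatrix}$$
satisfies $ZZ^\top<I$, and
$$\tilde A:=X^{-1/2}(A+BK')X^{1/2}=Z\begin{pmatrix}I\\-\Delta^{1/2}X^{1/2}\end{pmatrix}.$$
Hence $\tilde A^\top\tilde A\le I+X^{1/2}\Delta X^{1/2}$, where the last term is positive semidefinite with trace $\sum_{i>s}q_i$.

Also, $\tilde A$ differs from the contraction $X^{-1/2}DX^{1/2}$ by a matrix of rank at most $m$. So at most $m$ of its singular values $\sigma_j(\tilde A)$ exceed $1$. Weyl's product inequality and the arithmetic–geometric mean inequality now give
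$$\mu^{2m}\le\mathcal M(\tilde A)^2\le\prod_{j\le m}\max\big(1,\sigma_j(\tilde A)^2\big)\le\Big(1+\frac1m\sum_{i>s}q_i\Big)^m .$$
This proves (4). With $\bar p=p_{s+1}$, we conclude that
$$\sum_ip_i\ge\bar p\,s+(1-\bar p)\sum_{i>s}q_i\ge\min\{s,\ m(\mu^2-1)\}.\qquad∎$$

### Proof of Theorem 3, items 1–3

*Upper bounds.* For items 1 and 2, apply Theorem 1 with a parameter decreasing to $\sigma$, and note that $ES_{\rm opt}\le\operatorname{tr}G$. For item 3, apply Theorem 2 with $K_0=-B^+A$. Then $A+BK_0=UU^\top A$, so we may take $\kappa=1$, and $\ell_j\le\sigma$.

*Lower bounds in items 1 and 2.* Take $A=\sigma I_m$ and $B=I_m$, and let $p$ be feasible with all $p_i<1$. In Proposition 1 we have $E^{-1}=X^{-1}+(V\,\mathrm{Diag}(X))^{-1}$. So $H>0$ is equivalent to
$$(\sigma^2-1)X^{-1}<(V\,\mathrm{Diag}(X))^{-1}.$$
Comparing diagonal entries and using $X_{ii}(X^{-1})_{ii}\ge1$ gives $p_i>1-\sigma^{-2}$ for every $i$.

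*Lower bound in item 3.* We use Theorem 1.1 of Akhtari and Vaaler (2019): if $Q(w)=\sum_{j=0}^{\nu}c_jw^{n_j}$ is nonzero and $n_0<\dots<n_\nu$, then $|c_j|\le\binom{\nu}{j}\mathcal M(Q)$.

Put $\beta=\sigma-a$ and $s=mk$. An orthogonal change of basis brings the cyclic shift of $\mathbb R^N$ to a block diagonal matrix $\Omega$ with blocks of size at most two. Let $b$ be the image of $e_1$ under this change. With $y=(aw)^N$,
$$\det(I-aw\Omega)=1-y,\qquad b^\top(I-aw\Omega)^{-1}b=\frac1{1-y}.$$
Define
$$B=I_m\otimes b,\qquad A=a(I_m\otimes\Omega)+\beta BB^\top .$$
This plant belongs to $\mathcal P(m,\sigma,a)$.

Let $K$ have at most $s$ nonzero columns. The diagonal blocks of $I_m\otimes\Omega$ that meet these columns form an orthogonal matrix $\Omega'$ of size $r\le2s$. Let $B'$ and $K'$ be the corresponding rows of $B$ and columns of $K$. Treating $y$ as an independent variable, set
$$P(w,y)=\det\begin{pmatrix}I_r-aw\Omega'&-wB'\\-(1-y)K'&(1-y-\beta w)I_m\end{pmatrix}.$$
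At $y=(aw)^N$, the matrix determinant lemma gives
$$\det\big(I-w(A+BK)\big)=\det\Big((1-y-\beta w)I_m-(1-y)\,wK'(I_r-aw\Omega')^{-1}B'\Big).$$
Taking a Schur complement in $P$, we obtain
$$Q_N(w):=P\big(w,(aw)^N\big)=\det(I_r-aw\Omega')\,\det\big(I-w(A+BK)\big).$$
We record three facts.

- $\mathcal M(Q_N)=\mathcal M(A+BK)$, because $\mathcal M(a\Omega')=1$.
- $Q_N$ has at most $(2s+m+1)(m+1)$ monomials. For $N>2s+m$, those of degree below $N$ sum to $P(w,0)$.
- $P(w,0)$ has constant term $1$, degree $r+m$, and leading coefficient of modulus $a^r\beta^m$.

Fix $0<\mu<\beta a^{2k}$. Suppose that, for infinitely many $N$, some such gain has $\mathcal M(A+BK)<\mu^m$. By the Akhtari–Vaaler inequality, the coefficients of the corresponding $Q_N$ are uniformly bounded. Pass to a subsequence on which $r$ is constant and $P(w,0)$ converges to a polynomial $Q$. Then $Q_N\to Q$ locally uniformly on $|w|<1$.

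For a polynomial with constant term $1$, the Mahler measure is the product of $1/|w|$ over its zeros in $|w|<1$. Hurwitz's theorem therefore gives
$$\mu^m\ge\liminf_N\mathcal M(Q_N)\ge\mathcal M(Q)\ge a^{2s}\beta^m>\mu^m,$$
a contradiction. So Proposition 2 applies for large $N$. Letting $\mu\uparrow\beta a^{2k}$ proves the lower bound.

*Consequences.* Item 2 gives $\mathcal E\sim2m\log\sigma$ as $\sigma\to1$. It also gives two-sided bounds of order $m\log\sigma$ on every bounded interval $(1,\sigma_0]$. For large $\sigma$, take $k=\lfloor(\frac12-\eta)h\rfloor$ in item 3, with $\eta\in(0,\frac12)$ fixed. Then $(\sigma-a)^2a^{4k}\ge(1-a)^2\sigma^{4\eta}$, so the minimum equals $k$ once $\sigma$ is large in terms of $a$ and $\eta$. This proves the remaining assertions, apart from item 4. ∎

### Proof of Theorem 3, item 4

Only the lower bound remains. We first show that a bounded polynomial with small geometric mean on $|\zeta|=a$ is almost orthogonal to one of a few large subspaces.

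**Lemma 3.** *Fix $a\in(0,1)$ and $\eta\in(0,1/5)$. There are $c>0$ and an integer $J$ with the following property. For every large integer $t$, with $n=t^2$, there are subspaces $\mathcal V_1,\dots,\mathcal V_J\subset\mathbb R^n$ of dimension between $(1-4\eta)t$ and $t$ such that, whenever a nonzero real polynomial $f(\zeta)=\sum_{k=0}^nf_k\zeta^k$ satisfies*
$$\max_{|\zeta|\le1}|f(\zeta)|\le1,\qquad\frac1{2\pi}\int_0^{2\pi}\log|f(ae^{i\theta})|\,d\theta<t\log a,$$
*the projection of $(f_1,\dots,f_n)$ onto some $\mathcal V_l$ has norm at most $e^{-ct}$.*

*Proof.* **Step 1: finitely many majorants.** Let $\mathcal U$ be the set of continuous functions $u\le0$ on $a\le|\zeta|\le1$ that are harmonic inside, vanish on $|\zeta|=1$, satisfy $u(\bar\zeta)=u(\zeta)$, and have mean $\log\varrho$ on each circle $|\zeta|=\varrho$.

By Harnack's inequality and interior gradient estimates, $\mathcal U$ is equicontinuous on $|\zeta|=\sqrt a$, and $-c_1\le u\le-c_0<0$ there, with $c_0,c_1$ depending only on $a$. Choose a finite $\eta c_0$-net $u_1,\dots,u_J\in\mathcal U$ for the uniform norm on that circle. Every $u\in\mathcal U$ then satisfies $u\le(1-\eta)u_l$ on that circle for some $l$.

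Given $f$, choose $\tau>0$ so that $\max(\log|f|,-\tau)$ has mean $t\log a$ on $|\zeta|=a$. This is possible by continuity and monotone convergence. Solve the Dirichlet problem with these data on the inner circle and zero on the outer one. The solution is $tu$ for some $u\in\mathcal U$, and it majorizes the subharmonic function $\log|f|$. Hence, for some $l$,
$$\log|f|\le(1-\eta)\,t\,u_l\qquad\text{on }|\zeta|=\sqrt a. \tag{7}$$

**Step 2: the subspaces.** Fix $l$ and expand
$$u_l(\varrho e^{i\theta})=\log\varrho+\sum_{k\ge1}\gamma_k(\varrho^k-\varrho^{-k})\cos k\theta,\qquad\gamma_k=O(a^k).$$
Define
$$\Phi(\zeta)=\zeta\exp\sum_{k\ge1}\gamma_k(\zeta^k-\zeta^{-k}).$$
This function is holomorphic and zero-free on $a<|\zeta|<1/a$, and has real Laurent coefficients. It satisfies $\Phi(1/\zeta)=1/\Phi(\zeta)$, and $|\Phi|=e^{u_l}$ on $a<|\zeta|\le1$.

On the unit circle, $\Phi=e^{i\varphi(\theta)}$, where $\varphi(\theta)-\theta$ is smooth and periodic. For a real combination $\Psi=\sum_j\alpha_j\Phi^j$ over the integers $\eta t\le j\le(1-2\eta)t$, it follows that
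$$\sum_j\alpha_j^2=\frac1{2\pi}\int_0^{2\pi}|\Psi|^2\varphi'\,d\theta\le\|\varphi'\|_\infty\|\Psi\|_{L^2}^2 .$$
So these powers are linearly independent, and $\sum_j|\alpha_j|=O(\sqrt t)$ when $\|\Psi\|_{L^2}=1$. Here and below, implied constants depend only on $a$ and $\eta$.

Apply Cauchy's estimates on the circles of radii $\sqrt a$ and $1/\sqrt a$. The $k$-th Laurent coefficient of $\Phi^j$ has modulus at most $e^{-c_0\eta t}a^{|k|/2}$ for $k\le0$, and at most $e^{c_1t}a^{k/2}$ for $k>n=t^2$. Thus truncating a unit-norm $\Psi$ to its coefficients $1,\dots,n$ changes it by $O(\sqrt t\,e^{-c_0\eta t})$ in $L^2$.

Let $\mathcal V_l$ be the space of all truncated combinations. For large $t$, truncation retains at least half of the norm, so it is injective and $\mathcal V_l$ has the required dimension.

**Step 3: near orthogonality.** Suppose (7) holds. The inner product $\langle f,\Phi^j\rangle$ is the mean of $f\Phi^{-j}$ on the unit circle. Moving the contour to $|\zeta|=\sqrt a$ gives
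$$|\langle f,\Phi^j\rangle|\le\max_{|\zeta|=\sqrt a}e^{((1-\eta)t-j)u_l}\le e^{-c_0\eta t}.$$
Since $\|f\|_{L^2}\le1$, Step 2 shows that the projection of $(f_1,\dots,f_n)$ onto $\mathcal V_l$ has norm $O(\sqrt t\,e^{-c_0\eta t})$. Take $c=c_0\eta/2$. ∎

*Choice of coordinates.* Fix $\eta\in(0,1/5)$, let $\sigma$ be large, and put
$$t=\lfloor(1-\eta)h\rfloor,\qquad n=t^2,\qquad s=\lfloor(1-5\eta)t\rfloor,\qquad\varepsilon=e^{-ct/2}.$$
Let $\mathcal Y$ be the set of unit vectors lying in $\operatorname{span}\{\mathbf 1,\ e_i:i\in S\}$ for some $S$ with $|S|=s$. We claim that there is an orthogonal matrix $O$ with
$$\|\mathrm{proj}_{\mathcal V_l}\,Oy\|_2>\varepsilon\qquad\text{for all }y\in\mathcal Y\text{ and all }l. \tag{8}$$

We use a standard net argument. The set $\mathcal Y$ has an $\varepsilon$-net of size at most $n^s(3/\varepsilon)^{s+1}$. Choose $O$ from Haar measure. For a fixed unit vector $y$, the projection of $Oy$ onto a subspace of dimension $\nu\le n-2$ has density at most
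$$\frac{\Gamma(n/2)}{\pi^{\nu/2}\,\Gamma((n-\nu)/2)}\le n^{\nu/2},$$
where $\Gamma$ is Euler's function. Its norm is therefore at most $2\varepsilon$ with probability at most $(4\varepsilon\sqrt n)^\nu$. The probability that this happens for some net point and some $l$ is at most
$$J\,n^s(3/\varepsilon)^{s+1}(4\varepsilon\sqrt n)^{(1-4\eta)t}\le\exp\big(-c\eta t^2/2+Ct\log t\big),$$
for a constant $C$ depending only on $a$ and $\eta$. This is below $1$ for large $t$, which proves (8).

*The plant.* Let $Z$ be the nilpotent shift, with $Ze_k=e_{k+1}$ for $k<n$ and $Ze_n=0$. Put $\beta=\sigma-a$ and define
$$B=O^\top e_1,\qquad A=aO^\top ZO+\frac{\beta}{\sqrt n}B\mathbf 1^\top .$$
This plant belongs to $\mathcal P(1,\sigma,a)$.

Let $K$ have at most $s$ nonzero entries, and put $g=O(\beta\mathbf 1/\sqrt n+K^\top)$. Then $\|g\|_2\ge\beta\sqrt{1-s/n}\ge\beta/2$, and $O^\top g/\|g\|_2\in\mathcal Y$. Since $A+BK=O^\top(aZ+e_1g^\top)O$,
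$$\det\big(I-w(A+BK)\big)=1-\frac1a\sum_{k=1}^ng_k(aw)^k .$$
Set $\Lambda=2t\|g\|_2/a$, so that $\Lambda\ge\beta\ge2$, and let
$$f(\zeta)=\frac1\Lambda\Big(1-\frac1a\sum_{k=1}^ng_k\zeta^k\Big).$$
Then $|f|\le1$ on the unit disc, and $(f_1,\dots,f_n)=-g/(2t\|g\|_2)$. By (8), the projection of this vector onto every $\mathcal V_l$ has norm above $\varepsilon/(2t)>e^{-ct}$. So the integral hypothesis of Lemma 3 must fail, which means that
$$\mathcal M(A+BK)\ge\Lambda a^t\ge\beta\sigma^{\eta-1}\ge\sigma^\eta/2 .$$

Proposition 2 now gives $ES_{\rm opt}(A,B)\ge\min\{s,\ \sigma^{2\eta}/4-1\}=s$ for large $\sigma$. Therefore
$$\liminf_{\sigma\to\infty}\frac{\mathcal E(1,\sigma,a)}h\ge(1-\eta)(1-5\eta).$$
Letting $\eta\to0$ completes the proof. ∎
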